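# Trading Interaction for Exponentially Less Cover Traffic in Private Messaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuvuzela hides who is talking to whom from an adversary that controls the network and all servers but one. Its main theorem pays for this with cover traffic that grows faster than $\sqrt{k}$, where $k$ is the number of protected rounds. Better noise distributions have since removed logarithmic factors, but not the square root.

We show that interaction removes it. Our conversation protocol makes $R+3$ passes through the server chain instead of one, and each client sends $2R+4$ requests, three of them message-sized. This multiplies the $\sqrt{k}$ term in the cover traffic by $O(R^2 2^{-R})$. With $R=\lceil\log_2(1+3k/\delta)\rceil$, the servers add no cover traffic and the protocol is $(0,\delta)$-differentially private. These results hold for any number of users and servers, with encryption idealized as in the original analysis. Writes must return receipts. We build these from a checksum, which lets a misbehaving client abort a round but not break privacy. For small $\delta$, we also prove that protocols with secret mailboxes and self-contained rounds cannot reduce cover traffic faster than exponentially in the number of client requests.

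## 1 Introduction

A private messenger has to protect its users for years, against an adversary that can repeat an attack in every round. Vuvuzela, due to van den Hooff, Lazar, Zaharia, and Zeldovich [17], does so by letting partners meet at secret mailboxes behind a mixnet and adding fake accesses to the mailbox counts. To give $(\varepsilon',\delta')$-differential privacy over $k$ rounds, its Theorems 2 and 3 call for $O(\sigma\log(k/\delta'))$ fake messages per server per round, where

$$\sigma=\frac{\sqrt{k\ln(2/\delta')}}{\varepsilon'}.$$

For $k=500{,}000$, $\varepsilon'=\ln 3$, and $\delta'=10^{-4}$, that is 846,000 messages.

Later work lowers this cost in two ways. One line improves the noise and its accounting [4, 5, 14, 18]. In particular, the bounded noise of Dagan and Kur [5], shifted to be non-negative, needs only $O(\sigma)$ messages unless $\delta'$ is almost exponentially small in $k$. Another line avoids paying in every round when no messages are lost [12], or when the partners have coordinated in advance [11, 13].

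This paper presents a mailbox protocol that goes exponentially below $\sigma$, even if the adversary interferes in every round and the partners have not coordinated. The protocol rests on two ideas.

First, each client writes spare records of its own, so that it can later make a read succeed or fail at will. A client that knows whether its partner is present can then always read something that exists.

Second, the client learns whether its partner is present through a short *handshake*. It checks for the partner in a secret pass and then produces the opposite outcome in all later passes. The resulting sequence is almost independent of the answer, even when the servers falsify replies.

In the idealized model of §2.3, which includes write receipts, our contributions are:

- A replacement for Vuvuzela's main theorem, in which each handshake pass cuts the per-round privacy loss by a factor approaching two (Theorem 3).
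- Privacy with no server cover traffic. We get $\varepsilon'=0$ with $O(\log(k/\delta'))$ requests per client. If a fraction $\beta$ of messages may be lost, we get $\delta'=0$ with $O(\log(k/(\beta\varepsilon')))$ requests (Corollary 1).
- A lower bound for protocols with secret mailboxes and self-contained rounds (Theorem 4). For small $\delta'$, it shows that no choice of noise lets a one-pass protocol beat $\sigma$, and that an exponential gain is the best possible.

The price is latency and extra client requests, which we discuss in §5.

## 2 Motivation and Goals

### 2.1 Motivation

Suppose Bob wants to know whether Alice has written a record under a name that only the two of them know. Let $a=1$ if she has and $a=0$ otherwise. If Bob simply asks for the record, the last server sees a hit or a miss. An adversary that blocks all other users then learns $a$.

Now let Bob make $R$ reads in sequence. He can force a hit by reading one of his own records, and a miss by reading a random name. He draws a secret time $\tau\in\{1,\dots,R\}$ with probability proportional to $2^\tau$. Before time $\tau$, he hits or misses according to fair coins. At time $\tau$, he asks for Alice's record and gets outcome $a$. Afterwards, he forces outcome $1-a$.

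In the resulting string, $\tau$ is the last position equal to $a$. Every string that contains $a$ therefore has probability

$$\frac{2^{\tau-1}}{2^R-1}\cdot 2^{-(\tau-1)}=\frac1{2^R-1}.$$

Bob always learns $a$, yet the two distributions differ only on the two constant strings. The rest of the paper makes this idea work against an active adversary.

### 2.2 Security goals

We use the privacy notion of [17]. An input fixes each user's action in each round: either stay idle, or choose a partner and a message. Choices need not be mutual. Two inputs are *adjacent* if they differ only in the actions of one honest user, Alice, in at most $k$ rounds. In those rounds her partner, if any, must be honest, since a corrupt partner knows that she is talking to him. The total number of rounds is arbitrary.

**Definition 1.** *A protocol is $(\varepsilon',\delta')$-differentially private for $k$ rounds if, for every adversary, all adjacent inputs $x,y$, and every set $S$ of adversary views, $\Pr_x[S]\le e^{\varepsilon'}\Pr_y[S]+\delta'$.*

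### 2.3 Threat model

The adversary controls the network, any number of clients, and all but one of the $s$ servers in the chain. Requests are onion-encrypted, and the honest server discards duplicates and requests from other passes.

Like [17], we treat cryptography as ideal. Ciphertexts reveal only their length and cannot be usefully modified. Strings derived from the shared secret of two honest users are independent and uniform. Long random strings never collide and are never guessed.

A *pass* is one trip through the chain. There are two kinds.

- In a **read pass**, the adversary chooses which honest requests to admit, by sender and position. It sees their contents, together with the honest server's cover requests, in uniformly random order. It answers each request arbitrarily, and may also suppress replies by sender and position. This is Vuvuzela's mixnet.
- In a **write pass**, the adversary admits a set of clients. It sees all of their records, together with the cover records, in uniformly random order. It then chooses which of the admitted clients get a *receipt*.

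The adversary may also end a round early. We omit its own requests, since it can recognize them. If the honest server is last in the chain, the adversary sees less than this.

Write passes are our only addition to Vuvuzela's channel. Appendix C builds them from onion encryption and an XOR checksum.

## 3 Conversation Protocol

### 3.1 Overview

The protocol has two integer parameters: the number of handshake passes $R\ge1$, and the number of reads per handshake pass $t\ge1$. The main case is $t=1$. We write

$$q=\frac1{(t+1)^R-1}.$$

The last server stores named records for one round. A *letter* is a name and an encrypted message. A *token* is a name and a random tag, so its size does not depend on the message length. For each round and each direction, two users derive from their shared secret a letter name, a one-time pad and authentication key, and one token, which we call the *announcement*. A *fresh name* is a newly drawn random string.

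**Algorithm 1** Conversation round: client

1. **Write letters.** In a write pass, write the letter for the partner and a random spare letter. An idle client makes both random.
2. **Write tokens.** In a write pass, write $Rt$ random spare tokens and one more token. The extra token is the announcement if the client has a partner and holds a receipt for step 1. Otherwise it is random.
3. **Handshake.** A client with both receipts runs Algorithm 2. Any other client reads $t$ fresh names in each of the $R$ passes.
4. **Fetch.** In a read pass, read the partner's letter if the handshake returned the tag of the partner's announcement. Otherwise read the spare letter, or a fresh name if step 1 gave no receipt.

Every client sends $2Rt+4$ requests in $R+3$ passes.

### 3.2 Hiding whether the partner is present

The handshake has three states: SEARCH, HIT, and MISS. The *probe* is a read of the partner's announcement. An idle client probes a fresh name instead. No spare token is read twice.

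**Algorithm 2** Handshake

Start in SEARCH, and draw $\tau\in\{1,\dots,R\}$ with $\Pr[\tau=r]=q\,t(t+1)^{r-1}$. In each pass $r=1,\dots,R$:

1. **Choose the number $w$ of spares.** In HIT, set $w=t$. In MISS, set $w=0$. In SEARCH, draw $w$ uniformly from $\{0,\dots,t\}$ if $r<\tau$, and from $\{0,\dots,t-1\}$ if $r=\tau$.
2. **Read.** Take $w$ spare tokens, and add the probe if in SEARCH with $r=\tau$. Fill up to $t$ reads with fresh names, and submit them in uniformly random order.
3. **React to the probe.** If this pass contained the probe, move to MISS if its tag came back, and to HIT otherwise.
4. **React to tampering.** Suppose $f\ge1$ of the $w$ spares did not return their tags. A client now in HIT stays there with probability $1/\binom wf$. In all other cases with $f\ge1$, move to MISS.

Without interference, two users who choose each other always receive each other's messages.

Step 4 handles an adversary that withholds tags. Withholding a spare's tag is noticed, while withholding the announcement's tag just looks like an absent partner. The binomial coefficient makes the client's later behavior the same in both cases.

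### 3.3 Hiding the remaining leak

We call the protocol so far *plain*. It leaks with probability $O(q)$, and there are two optional ways to mask this leak.

In the *decoy* protocol, a client starts the handshake in HIT with probability $\beta/2$ and in MISS with probability $\beta/2$, where $0<\beta<1$. It then never probes, so each incoming message is lost with probability $\beta$.

In the *noisy* protocol, each server adds cover traffic, with an integer parameter $\mu\ge t$ and a scale $b>0$. The server writes $2R\mu$ random tokens in step 2 of Algorithm 1. In each handshake pass it draws a fresh $Z$ with

$$\Pr[Z=z]\propto e^{-|z-\mu|/b},\qquad z\in\{0,\dots,2\mu\},$$

and reads $Z$ of its unused tokens and $2\mu-Z$ fresh names. This costs exactly $4R\mu$ token-sized requests per round, and no messages are lost.

## 4 Analysis

We first analyze one round, then compose over $k$ rounds and work out the resulting costs. We end with the lower bound. All statements are in the model of §2.3.

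### 4.1 One round of conversations

Fix a round and the adversary's view of earlier rounds. An honest client with a corrupt partner acts identically under adjacent inputs and uses no secret shared with an honest user. We therefore let the adversary run that client for the round. Among the remaining honest clients, we call those with both receipts *readers*.

A read is a *hit* if it names a record of an honest party that was shown in a write pass, and a *miss* otherwise. For a reader $u$, let $a_u=1$ if its probe would be a hit, and $a_u=0$ otherwise. Thus $a_u=1$ exactly when $u$ has a partner who chose $u$, got a receipt in step 1, and was admitted in step 2.

**Lemma 1.** The adversary's view of steps 1 and 2 of Algorithm 1 has the same distribution under adjacent inputs. Given that view, the rest of the round can be simulated by interacting with independent readers, where the simulator sees only a shuffled list of hit and miss marks in each pass. The input affects this simulation only through the bits $a_u$.

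*Proof.* The records shown in steps 1 and 2 are independent uniform strings, and their number depends only on how many clients were admitted. Given the view, the matching between each pass's records and their roles (whose spare, whose announcement, and so on) is uniform.

Honest parties never read a record twice, so the simulator can reveal this matching lazily. A hit names a uniformly random unread record from the relevant write pass, and a miss names a fresh string.

A reader reacts only to whether each reply carries the right tag. For a hit, the simulator can tell this from the adversary's answer. For a miss, the reply never carries it. Clients that are not readers only miss in step 3.

In step 4, a client hits exactly when it holds a receipt for step 1, which the adversary already knows. Indeed, such a client's spare letter was admitted. If its probe succeeded, then its partner announced, so the partner's letter was admitted too. □

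The central step is to bound the effect of one bit.

**Theorem 1.** The simulation in Lemma 1 is $(\varepsilon_1,\delta_1)$-differentially private with respect to changing one bit $a_u$, where $(\varepsilon_1,\delta_1)$ is

- $(0,\ q)$ for the plain protocol,
- $(2q/\beta,\ 0)$ for the decoy protocol, and
- $\big(q(e^{Rt/b}-1),\ qR\,e^{(t-\mu)/b}\big)$ for the noisy protocol.

*Proof.* See Appendix A. □

Given the view of the write passes, changing Alice's action changes at most three bits: her own, her old partner's, and her new partner's. Changing them one at a time gives parameters $3\varepsilon_1$ and $(1+e^{\varepsilon_1}+e^{2\varepsilon_1})\delta_1$. Averaging over the view of the write passes then proves:

**Theorem 2.** One round is $(\varepsilon,\delta)$-differentially private, with $(\varepsilon,\delta)=(0,3q)$ for the plain protocol and $(6q/\beta,0)$ for the decoy protocol. For the noisy protocol,

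$$\varepsilon=3q\,(e^{Rt/b}-1)\quad\text{and}\quad\delta=3e^{\varepsilon}qR\,\exp\!\left(\frac{t-\mu}{b}\right).$$

The corresponding parameters in [17] are $\varepsilon=4/b$ and $\delta=\exp((2-\mu)/b)$. The gain comes from the factor $q$.

### 4.2 Multiple rounds of conversations

**Theorem 3.** Over $k$ rounds, the plain protocol is $(0,3kq)$-differentially private, and the decoy protocol is $(6kq/\beta,0)$-differentially private. Moreover, for any $0<d<1$, each of the three protocols is $(\varepsilon',\delta')$-differentially private with

$$\varepsilon'=\sqrt{2k\ln(1/d)}\,\varepsilon+k\varepsilon(e^\varepsilon-1)\quad\text{and}\quad\delta'=k\delta+d,$$

where $\varepsilon$ and $\delta$ come from Theorem 2.

*Proof.* Honest parties use independent randomness in each round and keep no state. Given the adversary's past view, a round in which the inputs agree therefore has the same distribution under both. Theorem 2 covers each of the other rounds, of which there are at most $k$. A $k$-fold adaptive composition of $(\varepsilon,\delta)$-private mechanisms is $(k\varepsilon,k\delta)$-private, and is also private with the displayed parameters [6, Theorems 3.16 and 3.20]. □

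### 4.3 Summary: Cover traffic needed

**Corollary 1.** Let $0<\varepsilon'\le1$ and $0<\delta'<1$. Over $k$ rounds:

(a) The plain protocol with $t=1$ and $R=\lceil\log_2(1+3k/\delta')\rceil$ is $(0,\delta')$-private.

(b) The decoy protocol is $(\varepsilon',0)$-private if $(t+1)^R\ge1+6k/(\beta\varepsilon')$. It is $(\varepsilon',\delta')$-private if $(t+1)^R\ge1+18\sigma/\beta$.

(c) For all $R$ and $t$, the noisy protocol can be made $(\varepsilon',\delta')$-private with

$$O\!\left(R^2t\left(1+\frac{\sigma}{(t+1)^R}\right)\ln\frac{10k}{\delta'}\right)$$

cover requests per server per round.

*Proof.* Part (a) and the first claim of (b) are immediate from Theorem 3. For the rest, take $d=\delta'/2$. If $\varepsilon\le1/(3\sigma)$, then $\varepsilon<0.41$, and each of the two terms in Theorem 3 is at most $\varepsilon'/2$. This proves the second claim of (b).

For (c), set $b=Rt\max(1,18q\sigma)$ and $\mu=t+\lceil b\ln(10k/\delta')\rceil$. Since $e^x-1\le2x$ on $[0,1]$, we get $\varepsilon\le6qRt/b\le1/(3\sigma)$. Since $qR\le1$ and $3e^\varepsilon<5$, we get $k\delta\le\delta'/2$. The bound on $4R\mu$ follows from $q\le2(t+1)^{-R}$. □

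At $R=t=1$, part (c) recovers the order of Vuvuzela's bound. As in Vuvuzela, none of these costs depends on the number of users. Table 1 gives concrete values.

| Protocol | Passes | Requests per client | Cover requests per server | $\varepsilon'$ | $\delta'$ |
|---|---|---|---|---|---|
| Vuvuzela [17] | 1 | 1 | 846,000 | $\ln3$ | $10^{-4}$ |
| Noisy, $b=291$, $\mu=6000$ | 11 | 20 | 192,000 | $\ln3$ | $10^{-4}$ |
| Noisy, $b=33$, $\mu=600$ | 15 | 28 | 28,800 | $\ln3$ | $10^{-4}$ |
| Noisy, $b=8$, $\mu=130$ | 19 | 36 | 8,320 | $\ln3$ | $10^{-4}$ |
| Decoy, $\beta=0.01$ | 32 | 62 | 0 | 0.56 | 0 |
| Plain | 37 | 72 | 0 | 0 | $10^{-4}$ |
| Plain | 64 | 126 | 0 | 0 | $10^{-12}$ |

Table 1: Per-round cost of protecting $k=500{,}000$ rounds. Our rows use $t=1$, and the noisy rows use $d=0.4\delta'$. The first row is three times the mean in Table 1 of [17], which accounts for both single and paired fake accesses.

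### 4.4 Limits of mailbox protocols

We call a protocol a *mailbox protocol* if its rounds consist of a fixed sequence of passes with the following properties.

- In pass $r$, a client issues at most $t_r\ge1$ requests. Each request names a mailbox, visible to the last server, and may deposit data there. Without interference, the reply depends only on the request and on that mailbox's deposits in this round, including the current pass.
- Rounds are self-contained. A client's requests depend only on its action, fresh coins, a fresh secret shared with its chosen partner, and its replies in this round.
- Mailboxes are secret. Two honest parties touch a common mailbox only if they are clients who chose each other. Without interference, such clients do so with probability at least $1/2$.
- The honest server, which is not last, generates cover requests from its own coins and the sizes of its batches. These requests may be arbitrarily correlated across passes and rounds. Whatever the batch sizes, their expected number over $k$ rounds is at most $kn$.

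Let $Q=\sum_r t_r$. A *contact pass* is one in which, with positive probability, two partners first come to share a mailbox. Vuvuzela is a mailbox protocol with one contact pass. Our protocols, with $\beta\le1/2$ in the decoy case, have $R$.

**Theorem 4.** Suppose a mailbox protocol with contact passes $r_1<\dots<r_R$ is $(\varepsilon',\delta')$-differentially private for $k$ rounds, where $0<\varepsilon'\le1$. Let $g$ be an integer with $10\le g\le k/2$ and $\delta'\le\varepsilon'2^{-g-1}$. Then

$$(n+Q)\prod_{j=2}^R(1+2t_{r_j})\ \ge\ \frac{\sqrt{kg}}{1200\,\varepsilon'}.$$

*Proof.* See Appendix B. □

Suppose $k\ge20$ and $e^{-k}\le\delta'\le\min(\varepsilon'^2,2^{-22})$. Then the largest admissible $g$ is $\Omega(\ln(2/\delta'))$, so the right side is $\Omega(\sigma)$. In this range:

- One contact pass forces $n+Q=\Omega(\sigma)$, whatever the noise.
- Since $1+2t\le3^t$, every mailbox protocol has $n+Q=\Omega(\sigma3^{-Q})$. The exponential decay in Corollary 1(c) is thus optimal up to its base and logarithmic factors.
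- With no cover traffic, the least possible $Q$ is $\Theta(\log\sigma)$. Corollary 1(b) attains this for constant $\beta$.
- For fixed $R$, the least possible $n+Q$ is $\Theta(\sigma^{1/R})$. Corollary 1(b) attains this for constant $\beta$, and (c) attains it within a logarithmic factor without losing messages. Two contact passes already replace $k^{1/2}$ by $k^{1/4}$.

## 5 Discussion and Limitations

**Latency and client load.** Passes are sequential, and every user pays for the handshake. At the parameters of Table 1, and counting one server's noise, the 37-pass plain protocol sends fewer requests than Vuvuzela only below about 12,000 users. Above that, its benefit is stronger privacy. In general, let there be $N$ users and let $L=\ln(10k/\delta')$. Corollary 1(c) with $t=1$ and $R=\lceil2\log_2(2+\sigma L/N)\rceil$ gives $O(NR+R^2L)$ requests per round, against Vuvuzela's $O(N+\sigma L)$.

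**Receipts.** Ordinary onion replies cannot serve as receipts. A downstream server could garble the reply to one token, and so mark it as a token that its owner will never read. Any later read of that token would have to be a probe. The checksum in Appendix C prevents this, but a client that sends inconsistent values can abort the round. Vuvuzela does not have this weakness, and a deployment would want verifiable mixing or a blame procedure [11, 16].

**Message size.** Only three requests per client involve a letter, and no cover request does. The handshake therefore matters less as messages get longer.

**Scope.** We have not implemented the protocol, and we give no computational reduction for the idealized cryptography. We do not change Vuvuzela's dialing protocol or hide who is online. Theorem 4 does not cover designs with persistent client state, public inboxes, or computation on encrypted data.

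## 6 Related Work

**Cover traffic.** Meiser and Mohammadi [14] sharpen Vuvuzela's composition analysis numerically. Non-negative noise is studied by Case et al. [4], Xiao et al. [18], and Feldman et al. [7]. Dagan and Kur [5] answer $k$ adaptive queries with noise bounded by $O(\sigma)$, for $\varepsilon'\le1$ and $\exp(-k/(\log^2k\,\log^4\log k))\le\delta'\le1/2$. This matches a lower bound of Steinke and Ullman [15]. These works hide a given change in a count, whereas our handshake almost cancels the change.

**Private messaging.** Stadium [16] spreads Vuvuzela over many servers. Karaoke [12] makes idle and conversing users look alike when nothing is dropped, and uses noise for the other rounds. Yodel [13] and Groove [3] carry messages over circuits that are set up beforehand. XRD [11] has no privacy budget, but assumes that partners agree out of band on when to start. Falling back to one's own mailbox is an idea we take from these systems. Private information retrieval [2] and secure computation [1] avoid noise by using heavier cryptography.

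**Techniques.** A secret, geometrically distributed decisive round appears in the fair computation protocols of Gordon et al. [10]. Mixing in input-independent behavior to get $\delta=0$ is a standard device, used for example in [8]. Aggregate checks on a mixnet appear in [9, 11]. The random-sign test in Appendix B follows the correlation attacks behind fingerprinting lower bounds [15].

## 7 Conclusion

The $\sqrt k$ in Vuvuzela's theorem is the cost of meeting a partner in a single pass. Given idealized encryption and write receipts, further passes shrink that cost exponentially, and logarithmically many remove server cover traffic altogether. In the parameter range of §4.4, no mailbox protocol can gain more than an exponential factor in the number of client requests.

## A Proof of Theorem 1

We first study one reader with bit $a$ against a stronger opponent, which we call an *observer*. In each pass, the observer sees the pattern $y\in\{0,1\}^t$ of hits in submission order. It then chooses a set $F$ of hit positions whose tags are withheld. It may be adaptive and randomized, and at the end it produces an output.

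Let $P_a$ be the output distribution against Algorithm 2. Let $P_H$ and $P_M$ be the output distributions against readers that start in HIT and MISS. Those readers never probe, so $P_H$ and $P_M$ do not depend on $a$.

**Lemma 2.** For every observer, $P_1-P_0=q\,(P_H-P_M)$.

*Proof.* Let $p=(t+1)^{-R}$ and $\alpha_r=p(t+1)^r$. Define an extended reader as follows. With probability $1-p$, it runs Algorithm 2. With probability $p$, it sets $\tau=0$ and starts in MISS if $a=1$ and in HIT if $a=0$. Since $(1-p)q=p$,

$$\Pr[\tau\le r]=\alpha_r\quad\text{and}\quad\Pr[\tau=r+1]=t\alpha_r.$$

The output distribution is $(1-p)P_1+pP_M$ if $a=1$, and $(1-p)P_0+pP_H$ if $a=0$. It suffices to show that these two are equal.

Fix the observer's coins. Let $\nu(y)=1/\big((t+1)\binom t{|y|}\big)$, where $|y|$ is the number of hits. For a history $h=(y_1,\dots,y_r)$, let $U(h)=\prod_i\nu(y_i)$. We claim that if $F$ was empty in passes $1,\dots,r-1$, then for both values of $a$,

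$$\Pr[h,\ \tau\le r]=U(h)\,\alpha_r,\qquad\Pr[h,\ \tau=j]=U(h)\Pr[\tau=j]\quad(j>r).\tag{1}$$

This holds for $r=0$. Suppose it holds for $h$, that $r<R$, and that $F$ has been empty so far. Consider pass $r+1$.

- A reader with $\tau>r+1$ produces pattern $y$ with probability $\nu(y)$. This gives the second equation for $(h,y)$.
- Readers with $\tau=r+1$ have total mass $U(h)\,t\alpha_r$. Their number of hits is uniform on $\{1,\dots,t\}$ if $a=1$, and on $\{0,\dots,t-1\}$ if $a=0$.
- Readers with $\tau\le r$ have mass $U(h)\alpha_r$. They make $0$ hits if $a=1$, and $t$ hits if $a=0$.

For either value of $a$, the last two groups together put mass $U(h)\alpha_r$ on each of the $t+1$ possible numbers of hits. The order is uniform, so pattern $y$ gets mass $U(h)\alpha_r/\binom t{|y|}=U(h)\nu(y)\alpha_{r+1}$. This proves (1). In particular, histories up to the first nonempty $F$ have the same probabilities for both values of $a$.

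Now suppose the first nonempty $F$ occurs in pass $r$, with $|y_r|=v$ and $|F|=f$, where $1\le f\le v$. Readers with $\tau>r$ move to MISS. Consider a reader with $\tau\le r$.

If $a=0$, the reader is in HIT after step 3, and all $v$ hits were spares. It stays in HIT with probability $1/\binom vf$.

If $a=1$, then $v\ge1$ forces $\tau=r$, and the probe is uniformly placed among the $v$ hits. The reader can end in HIT only if $F$ contains the probe. In that case $f-1$ of its $v-1$ spares failed. So it ends in HIT with probability

$$\frac fv\cdot\frac1{\binom{v-1}{f-1}}=\frac1{\binom vf}.$$

This formula also covers $f=1$, where step 4 does nothing.

In all other cases the reader ends in MISS. By (1), the joint distribution of the history and the new state is independent of $a$. From HIT or MISS, the future does not depend on $a$ either. □

We now prove the theorem. Fix all bits other than $a_u$. The adversary, the simulator, the other readers, and the honest server together form an observer of $u$. Its set $F$ consists of the hits that were not admitted, were answered wrongly, or had their replies suppressed. Each argument below is symmetric in $a=0$ and $a=1$.

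*Plain protocol.* By Lemma 2, $P_1(S)-P_0(S)\le q$ for every $S$.

*Decoy protocol.* The output distribution is $P'_a=(1-\beta)P_a+\frac\beta2(P_H+P_M)$. Hence

$$P_1'(S)-P_0'(S)\le qP_H(S)\le\frac{2q}\beta P_0'(S),$$

and $1+2q/\beta\le e^{2q/\beta}$.

*Noisy protocol.* Fix the coins of the adversary, the simulator, and the other readers. For each pass, record the shuffled list of marks of $u$'s admitted reads and the honest server's cover reads. The other clients' marks can be inserted into this list at random positions, using the simulator's coins. The adversary's view is then a function of the sequence $V$ of these $R$ lists. We take $V$ as the observer's output.

The earlier lists determine the length $\ell$ of the next one. Given the earlier lists, let $\pi$ be the distribution of the number $c\in\{0,\dots,t\}$ of admitted hits by $u$. Since $Z$ and the shuffle are fresh, a particular list with $x$ hits has conditional probability

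$$\binom\ell x^{-1}\sum_c\pi(c)\Pr[Z=x-c].$$

Only $\pi$ depends on how $u$ behaves. If $t\le x\le2\mu$, the values $\Pr[Z=x-c]$ are positive and within a factor $e^{t/b}$ of one another.

Call $V$ *good* if $t\le x\le2\mu$ in every pass. For good $V$, the four numbers $P_0(V)$, $P_1(V)$, $P_H(V)$, and $P_M(V)$ are within a factor $e^{Rt/b}$ of one another. Any difference between them is thus at most $e^{Rt/b}-1$ times the smallest. Lemma 2 gives

$$P_1(V)\le\big(1+q(e^{Rt/b}-1)\big)P_0(V)\le e^{\varepsilon_1}P_0(V).$$

If $V$ is not good, some pass has $Z<t$ or $Z>2\mu-t$. For $0\le z<t$ we have $\Pr[Z=z]=e^{(t-\mu)/b}\Pr[Z=z+\mu-t]$. So

$$\Pr[Z<t]\le e^{(t-\mu)/b}\Pr[Z<\mu]\le\tfrac12e^{(t-\mu)/b},$$

and the upper tail is symmetric. By Lemma 2, any set $B$ of sequences that are not good satisfies

$$P_1(B)-P_0(B)\le qP_H(B)\le qR\,e^{(t-\mu)/b}=\delta_1.$$

Adding the two parts and averaging over the fixed coins completes the proof. □

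## B Proof of Theorem 4

Let Bob choose Alice in every round, and fix all message contents. In each round, Alice either chooses Bob or is idle. The adversary admits either Alice alone or both users, and blocks everyone else. It answers honestly, and pads pass $r$ to $2t_r$ requests with requests of its own, which it then ignores. The cover requests are therefore independent of the users' actions and coins.

**Lemma 3.** Fix a pass $r$ and one of the two admitted sets. Consider the expected number of mailboxes that the admitted users first touch in pass $r$ of a round. Let $\Delta$ be its value when Alice talks minus its value when she is idle. Then

$$|\Delta|\le\eta:=\frac{200(n+Q)\varepsilon'}{\sqrt{kg}}.$$

*Proof.* Assume $\Delta\ne0$. Call a round *light* if it has at most $4n$ cover requests, which the adversary can see. By Markov's inequality, the expected number of other rounds among the $k$ is at most $k/4$. So with some probability $\rho\ge1/2$, at least $m=\lceil k/2\rceil$ rounds are light.

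Draw independent uniform signs $\xi_1,\dots,\xi_k$. In input $x_\xi$, Alice talks exactly in the rounds with $\xi_i=1$. In input $y$, she is always idle. These inputs are adjacent.

In a light round $i$, the adversary counts the mailboxes first touched in pass $r$, including cover mailboxes. This count $D_i$ lies in $[0,M]$, where $M=4(n+Q)$. The adversary draws a random sign $C_i$ with mean $D_i/M$, and sets $W_i=\operatorname{sgn}(\Delta)\,\xi_iC_i$.

Condition on all the cover requests and average over $\xi$. Under $y$, the $W_i$ are independent and uniform. Under $x_\xi$, they are independent with mean $\theta=|\Delta|/(2M)$.

Let $\ell$ be the largest odd integer that is at most $m/g$, so that $\ell\ge m/(3g)\ge k/(6g)$. Split the first $g\ell$ light rounds into $g$ blocks of size $\ell$. The adversary accepts if at least $m$ rounds are light and the $W_i$ have a positive majority in every block.

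Let $(1+\gamma)/2$ be the probability of a positive majority among $\ell$ independent signs of mean $\theta$. Averaging the privacy inequality over $\xi$ gives

$$\rho\,2^{-g}(1+\gamma)^g\le e^{\varepsilon'}\rho\,2^{-g}+\delta'.$$

Hence $(1+\gamma)^g\le e^{\varepsilon'}+\varepsilon'\le e^{2\varepsilon'}$, and so $\gamma\le4\varepsilon'/g\le0.4$.

On the other hand, $\gamma$ is increasing in $\theta$ and vanishes at $\theta=0$. Write $\ell=2j+1$. For $\theta\le1/\sqrt\ell$,

$$\frac{d\gamma}{d\theta}=\ell\binom{2j}j4^{-j}(1-\theta^2)^j\ge\frac{\ell}{\sqrt{2\ell}}\,e^{-1/2}\ge0.42\sqrt\ell.$$

So $\gamma\ge0.42\min(\theta\sqrt\ell,1)$. The two bounds on $\gamma$ give $\theta\sqrt\ell\le10\varepsilon'/g$, and thus $\theta\le25\varepsilon'/\sqrt{kg}$. The lemma follows from $|\Delta|=2M\theta$. □

We now prove the theorem. Consider the number of mailboxes first touched in pass $r$, in four runs of one round:

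- $A_r$, when Alice chooses Bob and runs alone;
- $B_r$, when Bob chooses Alice and runs alone;
- $I_r$, when Alice is idle and runs alone;
- $J_r$, when they choose each other and both run.

An idle Alice shares no mailbox with Bob, so together they have expected count $\mathbb E[I_r+B_r]$. Lemma 3 gives $|\mathbb E[A_r-I_r]|\le\eta$ and $|\mathbb E[J_r-I_r-B_r]|\le\eta$. Therefore

$$\mathbb E[J_r-A_r-B_r]\ge-2\eta.$$

Couple these three runs by using the same coins and the same shared secret. Let $T$ be the first pass by whose end the two users have touched a common mailbox in the joint run, with $T=\infty$ if there is none. Through pass $T$, each user issues the same requests as when running alone.

It follows that $J_r-A_r-B_r$ is $0$ if $r<T$. It is at most $-1$ if $r=T$, because a common mailbox is counted once more in $A_r+B_r$ than in $J_r$. It is at most $2t_r$ if $r>T$. Thus $\Pr[T=r]\le2t_r\Pr[T<r]+2\eta$, or equivalently

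$$\Pr[T\le r]\le(1+2t_r)\Pr[T<r]+2\eta.$$

The probability $\Pr[T\le r]$ grows only in contact passes, and each factor $1+2t_r$ is at least $3$. Unrolling the recurrence gives

$$\frac12\le\Pr[T<\infty]\le2\eta\sum_{i=1}^R\prod_{j>i}(1+2t_{r_j})\le3\eta\prod_{j=2}^R(1+2t_{r_j}).$$

Substituting $\eta$ proves the theorem. □

## C Building Write Passes

In a write pass, layer $j$ of every onion carries a fresh random $\lambda$-bit check value. For each $j$, client $u$ XORs the layer-$j$ values of its onions into $T_{u,j}$. It splits $T_{u,j}$ into $s$ random XOR shares, and sends one to each server over an encrypted, authenticated channel.

Each server $i$ fixes a set $U_i$ of clients whose shares it holds. Without interference, the servers agree on this set, and exactly these clients' onions enter the chain.

When server $j$ has decrypted its batch, every other server $i$ sends it a report. The report is the XOR of server $i$'s shares of $T_{u,j}$ over $u\in U_i$. An upstream server also XORs in the layer-$j$ values of its cover records, and reports only after forwarding its own batch.

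Server $j$ then XORs together the reports, its own shares of $T_{u,j}$ over $u\in U_j$, and the check values in its batch. If the result is zero, it forwards the batch and sends an authenticated confirmation to each client in $U_j$. Otherwise it abandons the round. A receipt consists of confirmations from all $s$ servers.

**Lemma 4.** With ideal encryption, this procedure implements the write pass of §2.3, except with probability $2^{-\lambda}$ per pass.

*Proof.* Let $h$ be the honest server. The adversary's shares are independent of the layer-$h$ check values of honest clients, and $h$ never reports its own shares of $T_{u,h}$.

Call an honest client's onion *discrepant* if it is in $h$'s batch although its owner is outside $U_h$, or is missing although its owner is in $U_h$. The test at $h$ succeeds exactly when the XOR of the discrepant onions' layer-$h$ values equals a value known to the adversary. If some onion is discrepant, this has probability $2^{-\lambda}$. It amounts to guessing a long random string, which §2.3 excludes. Otherwise, the adversary can predict the outcome of the test. If the test succeeds, the honest clients in $U_h$ have all their onions forwarded, other honest clients have none, and only members of $U_h$ can get receipts.

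It remains to check that $h$'s reports reveal nothing new. For $j<h$, the adversary already knows every client's layer-$j$ values and all the other shares, so it can compute the report. For $j>h$, the report is determined by the adversary's shares, the shares sent by corrupt clients, and the XOR of the layer-$j$ values of all honest and cover onions that $h$ forwarded. The adversary can read that XOR from the shuffled batch. □
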